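\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,titlesec,hyperref}
\usepackage[margin=3cm]{geometry}
\titleformat{\subsection}[runin]{\normalfont\itshape}{\thesubsection\hspace{8pt}}{3pt}{}[.]
\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\ind{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\J{\mathcal{J}}
\newcommand\Lie{\mathcal{L}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\ad}{ad}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Smoothness of the stationary distribution of\\ the two-player Elo rating system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Elo ratings of two players who meet repeatedly form a Markov chain whose only randomness may be one coin toss per game. Simulations by Cortez and Tossounian suggest that its stationary distribution nevertheless has a smooth density when the $K$-factor is small, and a rough one when it is larger. We consider two players, scores for which a win and a loss both have positive probability, and an analytic expected-score function with positive slope and bounded derivatives, such as the logistic or the Gaussian one. We prove that, for each $k$, the stationary distribution has a $C^k$ density for \emph{every} sufficiently small $K$, with no exceptional set and no arithmetic hypothesis. After centering and scaling by $\sqrt K$, this density converges to a Gaussian density, uniformly together with its first $k$ derivatives. Some restriction on $K$ is necessary: for equal players, binary scores and the logistic function of slope $L$, there is no bounded density on any interval when $0.3\le KL\le 0.5$. The proof combines a non-concentration estimate for high derivatives of the Elo maps with Fourier decoupling.
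\end{abstract}

\section{Introduction}

\subsection{Elo rating}

The Elo system \cite{elo} estimates the strength of players by transferring rating points after each game, in proportion to the difference between the observed and the predicted result. With two players, whose ratings satisfy $X^1_t+X^2_t=0$, the rule is
\[
X^1_{t+1}=X^1_t+K\{S_{t+1}-b(X^1_t-X^2_t)\},\qquad X^2_{t+1}=-X^1_{t+1}.
\]
Its ingredients are:
\begin{itemize}
\item the \emph{scores} $S_t$, independent copies of a variable $S\in[-1,1]$, where $1$ is a win and $-1$ a loss for the first player;
\item an odd increasing function $b$ with Lipschitz constant $L$, typically $b(x)=\tanh(Lx)$, which links the scores to the \emph{true skills} $\rho^1=-\rho^2$ through $\EE[S]=b(\rho^1-\rho^2)$;
\item the step size $K>0$, called the \emph{$K$-factor}.
\end{itemize}
When $KL<1$, the chain converges in law to a unique stationary distribution $\pi$. For binary scores and a fixed starting point, the ratings take finitely many values at each time. It is therefore unclear whether $\pi$ should have any regularity.

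\subsection{Relevant literature, main results, and methodology}

Convergence to equilibrium was studied by Avdeev \cite{avdeev} for two players and by Aldous \cite{aldous} in general; see also \cite{OZ}. Cortez and Tossounian \cite{CT} proved that the convergence is exponential, that $\pi$ has full support, and that it lies within $O(\sqrt K)$ of the true skills. Their simulations for two players and binary scores show a smooth bell-shaped density for small $K$, which becomes rough as $K$ grows. In \cite[Section 6]{CT} they ask for a mathematical explanation. This article addresses that question.

To see the difficulty, replace $b$ by a linear function. Then $\pi$ becomes a Bernoulli convolution, the law of $\sum\pm\lambda^n$ with $\lambda$ close to $1$. Such laws are absolutely continuous for \emph{almost} every $\lambda>1/2$ \cite{solomyak}, and have a $C^k$ density for almost every $\lambda$ close to $1$ \cite{erdos}. There are also results for classes of algebraic $\lambda$ \cite{varju,KK}. As far as we know, even absolute continuity for \emph{all} $\lambda$ close to $1$ is open.

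For M\"obius maps, Bourgain \cite{bourgain} constructed finitely supported random walks with $C^k$ stationary densities, using specially chosen arithmetic generators. Kittle \cite{kittle} gave a criterion for absolute continuity under a separation hypothesis. Paik and Shmalo \cite{PS} have announced its sharp form, and ask whether a large ratio of entropy to contraction forces more regularity. For uniformly contracting nonlinear analytic systems, one has dimension formulas under separation conditions \cite{rapaport,BKT} and Fourier decay with some positive exponent \cite{ARW,BS}. These results do not give a differentiable density for the Elo process.

Under conditions \ref{A1} and \ref{A2} below, our main result is the following.

\begin{theorem}[smooth density and local limit theorem]\label{thm:main}
Consider two players and assume \ref{A1}--\ref{A2}. For every integer $k\ge0$ there is $K_k>0$ such that, for all $K\in(0,K_k)$ and $X\sim\pi$, the variable $(X^1-\rho^1)/\sqrt K$ has a density $p_K\in C^k(\RR)$. Moreover,
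\[
\lim_{K\to0}\ \max_{0\le i\le k}\ \sup_{x\in\RR}|p_K^{(i)}(x)-p^{(i)}(x)|=0,
\]
where $p$ is the centered Gaussian density with variance $\var(S)/(4b'(\rho^1-\rho^2))$.
\end{theorem}

Weak convergence to a Gaussian is classical for algorithms with a small constant step \cite{pflug}. What is new is the existence and convergence of the derivatives of the density. The main step is Fourier decay of arbitrarily large order.

\begin{theorem}[Fourier decay]\label{thm:fourier}
Consider two players and assume \ref{A1}--\ref{A2}. For every $s>0$ there is $C_s$ such that, for all sufficiently small $K$ (depending on $s$) and $X\sim\pi$,
\[
|\EE[e^{i\xi(X^1-X^2)}]|\le|\xi|^{-s}\qquad\text{whenever }|\xi|\ge K^{-C_s}.
\]
\end{theorem}

The roughness seen in the simulations is also real, and is much easier to prove.

\begin{proposition}[roughness]\label{prop:rough}
Consider two players with $\rho^1=\rho^2$, scores in $\{-1,1\}$ and $b(x)=\tanh(Lx)$. If $0.3\le KL\le0.5$, there is no open interval on which the stationary law of $X^1$ has a bounded density.
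\end{proposition}

The idea behind Theorem \ref{thm:fourier} is to regard the rating difference after $n$ games as a random \emph{function} $F_n$ of the initial difference. Put $\tau=2Kn$. The map $F_n$ contracts by no more than $e^{-O(\tau)}$, so we want high frequencies to be damped by $e^{-B\tau}$ with $B$ arbitrarily large. We proceed in three steps.

First, by nonlinearity, the first $j$ derivatives of $F_n$ carry an amount of information of order $j^2\tau$. This replaces the arithmetic hypotheses of earlier work. Second, only a short list of polynomials can correlate with a given rapidly oscillating function. A map that correlates with it in many places can thus be described with much less information than $j^2\tau$, and so is unlikely. This gives the damping on average over the starting point. Third, a stopping-time argument handles starting distributions that concentrate on the exceptional points.

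Several ingredients are borrowed. The second step rests on the decoupling theorem of Bourgain, Demeter and Guth \cite{BDG}; Lemma \ref{lem:list} is a simple variant of an estimate of Gan, Guo and Wang \cite{GGW}, with an iteration going back to \cite{PrS}. Distinguishing compositions by their nonlinearity is the idea behind the dual system of \cite{BKT}. Conditioning so that many small independent perturbations remain is used in \cite{varju,kittle}. The words in Lemma \ref{lem:words} are of Prouhet--Thue--Morse type.

\subsection{Assumptions and definitions}

We assume throughout:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $b:\RR\to(-1,1)$ is odd and real-analytic, $b'>0$, and every derivative of $b$ is bounded. We write $L=\sup b'$.
\item\label{A2} $S\in[-1,1]$, $\EE[S]=b(\rho^1-\rho^2)$, and $\PP(S=1)$ and $\PP(S=-1)$ are positive.
\end{enumerate}
This covers the logistic function and the error function, arbitrary skills, and games with or without draws.

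We work with the difference of the ratings, whose stationary law we call $\nu$, and write $\hat\nu(\xi)=\int e^{i\xi x}\nu(dx)$. Put
\[
\eps=2K,\quad \varrho=\rho^1-\rho^2,\quad \gamma=b'(\varrho),\quad V=b(\varrho)-b,\quad f_s(x)=x+\eps\{s-b(x)\}.
\]
Let $F_{t,n}=f_{S_n}\circ\dots\circ f_{S_{t+1}}$ and $F_n=F_{0,n}$. The trajectory of $x$ is $x_t=F_t(x)$, and the transition operator is $P\phi(x)=\EE[\phi(f_S(x))]$. We write $\tau=\eps n$ and $n_1=\lceil1/\eps\rceil$. Given $j$, the \emph{jet} of $F$ at $x$ is $\J_xF=(F(x),\dots,F^{(j)}(x))\in\RR^{j+1}$. The \emph{spectrum} of a function is the support of its Fourier transform.

Constants $c,C>0$, and the meaning of ``$\eps$ small'', may depend on $b$, the law of $S$ and the parameters already fixed. They never depend on $\eps$, $n$, the starting point or the frequency. Except in Proposition \ref{prop:rough}, $\eps$ is small, and in particular $\eps L\le1/2$. The notation $O(\lambda^{-\infty})$ means $O(\lambda^{-q})$ for every $q$, and similarly for $O(\eps^\infty)$.

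\subsection{Plan of the paper}

The three steps above occupy Sections \ref{sec:process}, \ref{sec:smoothing} and \ref{sec:stationary}. The dependence between the results is as follows:
\begin{itemize}
\item Lemma \ref{lem:unit} studies the jet after $n_1$ games. Iterating it gives Proposition \ref{prop:jets}.
\item Proposition \ref{prop:jets} and Lemma \ref{lem:list} give the averaged estimate, Proposition \ref{prop:key}.
\item Proposition \ref{prop:key} and Lemma \ref{lem:base} give Theorem \ref{thm:fourier}. Theorem \ref{thm:main} follows after treating the lower frequencies.
\end{itemize}
Section \ref{sec:conclusion} lists what remains open.

\section{The Elo process}\label{sec:process}

We begin with three standard estimates.

\begin{lemma}\label{lem:der}
For any sequence of scores, $|F_n(x)-x|\le2\tau$, $e^{-2L\tau}\le F_n'\le1$, and for $i\ge1$,
\[
|F_n^{(i)}|\le C_i(1+\Sigma_n)^{i-1}F_n',\qquad\text{where }\Sigma_n:=\eps\sum_{t<n}F_t'\le\tau.
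\]
\end{lemma}

\begin{proof}
The first two claims follow from $|f_s(x)-x|\le2\eps$ and $1-\eps L\le f_s'\le1$. Suppose the last one holds up to order $i$. By the chain rule, the $i$-th derivative of $\log(1-\eps b'\circ F_t)$ is at most $C\eps F_t'(1+\Sigma_n)^{i-1}$ in modulus. Summing over $t<n$ gives $|(\log F_n')^{(i)}|\le C(1+\Sigma_n)^i$, and likewise at lower orders. Differentiating $F_n'=\exp(\log F_n')$ gives the bound at order $i+1$.
\end{proof}

Let $v_0=\min_{|x-\varrho|\ge1}|V(x)|\in(0,1)$, and fix $c_0=v_0/100$.

\begin{lemma}[exponential moments]\label{lem:drift}
For $\beta>0$ and $\eps$ small,
\[
\EE[e^{\beta|F_n(x)|}]\le e^{\beta(|x|-c_0\tau)}+C,
\qquad
\int\cosh\Big(\frac{x-\varrho}{\sqrt\eps}\Big)\nu(dx)\le C.
\]
\end{lemma}

\begin{proof}
Let $\phi(x)=e^{\beta|x|}$. For $|x|\ge|\varrho|+2$, Taylor's formula gives $P\phi\le(1-\beta v_0\eps+C\eps^2)\phi$. Hence $P\phi\le e^{-\beta c_0\eps}\phi+C\eps$ everywhere, and we iterate.

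Now let $\phi(x)=\cosh z$ with $z=(x-\varrho)/\sqrt\eps$. Then
\[
P\phi\le(1+C\eps)\cosh z-\sqrt\eps\,|V(x)\sinh z|,\qquad \sqrt\eps\,|V(x)|\ge c\eps\min(\eps^{-1/2},|z|).
\]
Thus $P\phi\le(1-\eps)\phi+C\eps$. Iterate from $x=\varrho$ and use the weak convergence to $\nu$ \cite[Theorem 13]{CT}.
\end{proof}

Given $A\ge1$, cut time into \emph{blocks} of $n_0=\lceil A\eps^{-1}\log(1/\eps)\rceil$ games, and put $T=\eps n_0$ and $Q=\lfloor n/n_0\rfloor$. Given an open interval $U$ centered at $\varrho$, a block is \emph{good} if the trajectory stays in $U$ throughout it, endpoints included, and \emph{bad} otherwise.

\begin{lemma}\label{lem:blocks}
Fix $A$ and $U$. If $\eps$ is small, $\tau\ge100T$ and $|x|\le c_0\tau$, then with probability at least $1-e^{-\tau/\sqrt\eps}$, at most $Q/4$ of the first $Q$ blocks are bad.
\end{lemma}

\begin{proof}
Let $W(x)=(1+(x-\varrho)^2)^{1/2}$ and $\psi=-W'V\ge0$. The function $\psi$ is bounded away from $0$ outside any neighborhood of $\varrho$, and $\psi\ge v_0/2$ when $|x-\varrho|\ge1$. Since jumps are at most $2\eps$, a bad block contributes at least some $c_U>0$ to $\eps\sum_r\psi(x_r)$. Put $a=c_U/32$.

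The martingale $\mathcal M_t=\eps\sum_{r<t}W'(x_r)(S_{r+1}-\EE[S])$ has increments at most $2\eps$. By Azuma's inequality, $\max_{t\le n}|\mathcal M_t|\le aQ$ except with probability $2\exp(-a^2\tau/(32\eps T^2))\le e^{-\tau/\sqrt\eps}$. On this event, Taylor's formula gives, for $t\le t'\le n$,
\[
W(x_{t'})-W(x_t)+\eps\sum_{t\le r<t'}\psi(x_r)\le2aQ+C\eps\tau\le3aQ.
\]
We apply this three times. As $W(x)+3aQ\le2c_0\tau$, the trajectory reaches $[\varrho-1,\varrho+1]$ within $n/25$ games. It then reaches $\{W\le1+a\}$ within a further $CQ/\eps\le n/100$ games. At most $Q/8$ blocks begin before this moment. From then on $\eps\sum_r\psi(x_r)\le4aQ$, which allows at most $Q/8$ more bad blocks.
\end{proof}

We now use the nonlinearity of $b$. For a finite word $u$ in the letters $\pm1$, let $f_u$ be the corresponding composition, which is analytic in $(\eps,x)$. Two words $u,v$ of equal length form a \emph{pair of order $m$ with field $Z$} if
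\[
f_u-f_v=\eps^mZ+O(\eps^{m+1}).
\]
Let $\Lie_m$ be the linear span of these fields, and write $(\ad H)Z=[H,Z]=HZ'-H'Z$.

\begin{lemma}\label{lem:words}
For $1\le q<m$, the function $(\ad V)^{m-1-q}b^{(q)}$ belongs to $\Lie_m$.
\end{lemma}

\begin{proof}
Since $f_1-f_{-1}=2\eps$, we have $1\in\Lie_1$. Let $(u,v)$ have order $m$ and field $Z$, and let $w$ be any word. Put $g=f_v^{-1}\circ f_u=\mathrm{id}+\eps^mZ+O(\eps^{m+1})$ and $h=f_w\circ f_v=\mathrm{id}+\eps H_w+O(\eps^2)$. Then
\[
f_u\circ f_w\circ f_v-f_v\circ f_w\circ f_u=f_v\circ g\circ h-f_v\circ h\circ g=\eps^{m+1}[H_w,Z]+O(\eps^{m+2}).
\]
Replacing the empty word $w$ by the letter $\pm1$ adds $\pm1-b$ to $H_w$. Hence $\ad1$, $\ad b$ and $\ad V$ map $\Lie_m$ into $\Lie_{m+1}$. Finally, $[b,1]=-b'$ and $[1,Z]=Z'$.
\end{proof}

The next lemma shows that, after $n_1$ games, the jet is spread out at all scales polynomial in $\eps$. It is essential that $m_0$ does not depend on $m_1$.

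\begin{lemma}\label{lem:unit}
For each $j\ge1$ there is an integer $m_0=m_0(j)$ with the following property. For every integer $m_1\ge m_0$ there is an open interval $U$ centered at $\varrho$ such that, for $\eps$ small, $x\in U$ and any ball $\mathcal B$ of radius $r\ge\eps^{m_1}$,
\[
\PP(\J_xF_{n_1}\in\mathcal B)\le C(\eps^{-m_0}r)^j.
\]
For $j=1$, the same bound holds for $\PP(|F_{n_1}(x)-y|\le r)$, for every $y\in\RR$.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of the pairs.} Let $\Phi_s$ be the flow of $V$, and write $F^*Z=(Z\circ F)/F'$. Consider the $j$-dimensional space
\[
\mathcal Z=\{\zeta\in\RR^{j+1}:\zeta\cdot\J_\varrho(\Phi_1'V)=0\}.
\]
For $j=1$ it equals $\RR\times\{0\}$.

The vectors $\J_\varrho b^{(q)}$, $q\ge1$, span $\RR^{j+1}$. Otherwise, by analyticity, $b'$ would solve a nontrivial linear differential equation with constant coefficients. As $b'$ is integrable, taking Fourier transforms would give $b'=0$. Choose $m_0\ge8$ so that the vectors with $q<m_0$ already span.

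Since $V(\varrho)=0$, the operator $\ad V$ acts on jets at $\varrho$, and $\Phi_s^*$ acts as $e^{s\ad V}$. In the basis $(x-\varrho)^i$, $0\le i\le j$, the matrix of $\ad V$ is triangular with distinct eigenvalues $\gamma(1-i)$. Its kernel is spanned by $\J_\varrho V$. For a unit vector $\zeta\in\mathcal Z$, the functional $\tilde\zeta(Z)=\zeta\cdot\J_\varrho(\Phi_1'Z)$ on jets is nonzero and vanishes on this kernel. So $\tilde\zeta\circ\Pi\ne0$ for the spectral projection $\Pi$ of some nonzero eigenvalue. By Lemma \ref{lem:words}, $\tilde\zeta\circ\Pi$ does not vanish on $\Lie_m$ for any $m\ge m_0$. Thus some pair of order $m$ has a field $Z$ for which the sum of exponentials
\[
a(s)=\tilde\zeta(\Phi_s^*Z),\qquad s\in[0,1],
\]
is not constant. By compactness, there are finitely many pairs and a constant $c_*>0$ such that, for every unit $\zeta\in\mathcal Z$ and $m_0\le m\le m_1$, one of these pairs has order $m$ and $\max a-\min a\ge3c_*$.

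We will prove that, for $\zeta\in\mathcal Z$ with $\eps^{-m_0}\le|\zeta|\le\eps^{-m_1}$,
\begin{equation}\label{eq:char}
|\EE[\exp(i\zeta\cdot\J_xF_{n_1})]|=O(\eps^\infty).
\end{equation}
This suffices. Indeed, by Esseen's inequality \cite{esseen}, a random vector in $\RR^j$ lies in a given ball of radius $r$ with probability at most $Cr^j$ times the integral of the modulus of its characteristic function over $|\zeta|\le1/r$. We apply this to the orthogonal projection of the jet onto $\mathcal Z$.

\emph{Step 2: conditioning.} Choose $m\in[m_0,m_1]$ with $\Lambda:=\eps^m|\zeta|\in[\eps^{1/4},\eps^{-3/4})$, and take the pair $(u,v)$ associated with $m$ and $\zeta/|\zeta|$. Cut the $n_1$ games into consecutive slots of the length of $u$. A slot is \emph{free} if its scores spell $u$ or $v$. Condition on the set of free slots and on all scores outside them. For a free slot starting at time $t$, put $\sigma_t=1$ if it spells $u$, and $\sigma_t=0$ otherwise. These are independent Bernoulli variables with a fixed nondegenerate law.

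Let $F^0_t$ be the maps obtained by writing $v$ in every free slot. Except with probability $O(\eps^\infty)$, the conditioned data have two properties:
\begin{itemize}
\item every stretch of $\eps^{-1/8}$ games contains a free slot;
\item the scores defining $F^0$ satisfy $|\eps\sum_{i\le t}(S_i-\EE[S])|\le\eps^{1/4}$ for all $t\le n_1$.
\end{itemize}
For the second one, use Hoeffding's inequality and note that $u$ and $v$ have the same sum, because $m\ge2$. Assume both. By Gronwall's lemma, $F^0_t-\Phi_{\eps t}\to0$ as $\eps\to0$, uniformly for $t\le n_1$ on a complex neighborhood of $\varrho$. So, if $U$ and $\eps$ are small, the numbers
\[
a_t=|\zeta|^{-1}\zeta\cdot\J_x\big((F^0_{n_1})'\,(F^0_t)^*Z\big)
\]
satisfy $\max a_t-\min a_t\ge c_*$. Also $|a_{t+1}-a_t|\le C\eps$.

\emph{Step 3: linearization.} Allow complex $\sigma_t$ by using the map $f_v+\sigma_t(f_u-f_v)$ in each free slot, and let $\Theta(\sigma)$ be the resulting value of $\zeta\cdot\J_xF_{n_1}$. By Gronwall's lemma and Cauchy's estimates, $\Theta$ is holomorphic and $O(|\zeta|)$ on the polydisc $|\sigma_t|\le c\eps^{1-m}$. Write
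\[
\Theta(\sigma)=\Theta(0)+\sum_t\theta_t\sigma_t+\mathcal R(\sigma).
\]
The chain rule gives $\theta_t=\Lambda(a_t+O(\eps))$. On the polydisc $|\sigma_t|\le\eps^{-2}$, the Schwarz lemma gives $|\mathcal R|\le C|\zeta|\eps^{2(m-3)}\le C\eps^{m-7}\le1$. Therefore $e^{i\mathcal R}=\sum_\alpha c_\alpha\sigma^\alpha$, with $|c_\alpha|\le e\,\eps^{2|\alpha|}$ for every multi-index $\alpha$.

The numbers $\theta_t$ are $C\Lambda\eps^{7/8}$-dense in an interval of length $c_*\Lambda$. At least half of this interval lies at distance at least $c\min(1,\Lambda)$ from $2\pi\ZZ$, and $\Lambda\eps^{7/8}=o(\min(1,\Lambda))$. So at least $c\eps^{-7/8}$ free slots have $\operatorname{dist}(\theta_t,2\pi\ZZ)\ge c\eps^{1/4}$, and for these $|\EE[e^{i\theta_t\sigma_t}]|\le1-c\eps^{1/2}$. A monomial $\sigma^\alpha$ involves at most $|\alpha|$ slots. By independence, the conditional expectation of $e^{i\Theta}$ has modulus at most
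\[
\exp(-c\eps^{-3/8})\sum_\alpha2^{|\alpha|}|c_\alpha|\le e\,(1-2\eps^2)^{-n_1}\exp(-c\eps^{-3/8}).
\]
This proves \eqref{eq:char}.
\end{proof}

A first consequence is a bound valid for every starting point, at moderate scales.

\begin{lemma}\label{lem:base}
There is $A_0$ such that, for any $M\ge1$, $A\ge A_0$ and $\eps$ small, the following holds. If $A_0\le\tau/\log(1/\eps)\le A$ and $|x|\le c_0\tau$, then
\[
\PP(|F_n(x)-y|\le r)\le e^{3L\tau}r\qquad\text{for all }y\in\RR,\ r\ge e^{-M\tau}.
\]
\end{lemma}

\begin{proof}
Put $A_0=200+(m_0(1)+1)/L$, and take $U$ from Lemma \ref{lem:unit} with $j=1$ and $m_1\ge MA$. By Lemma \ref{lem:blocks}, applied with block parameter $1$, the trajectory enters $U$ by time $n-n_1$, except with probability $e^{-\tau/\sqrt\eps}\le r$. Condition on the first entrance time $t$ and on all scores other than the next $n_1$. The preimage of $[y-r,y+r]$ under $F_{t+n_1,n}$ has radius at most $e^{2L\tau}r$. By Lemma \ref{lem:unit}, it is hit with probability at most $C\eps^{-m_0(1)}e^{2L\tau}r\le\frac12e^{3L\tau}r$.
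\end{proof}

The following is the central estimate of this section. Note that the exponent in the radius is linear in $j$, while that in the probability is quadratic.

\begin{proposition}[non-concentration of jets]\label{prop:jets}
Let $c_1=\gamma/200$. For every even $j\ge8$ there is $A_j$ such that, for $\eps$ small, $\tau\ge A_j\log(1/\eps)$, $|x|\le c_0\tau$ and any ball $\mathcal B$ of radius $e^{-6Lj\tau}$,
\[
\PP(\J_xF_n\in\mathcal B)\le e^{-c_1j^2\tau}.
\]
\end{proposition}

\begin{proof}
Put $\omega=e^{-\gamma T/3}$ and $r=\omega^{j/2}$. Choose the block parameter $A$ so that $\omega^{j^2/16}\le\eps^{jm_0+1}$, and then $m_1$ so that $r\ge\eps^{m_1}$. Take $U$ from Lemma \ref{lem:unit}, small enough that $b'\ge\gamma/2$ on $U$, and let $A_j=200A$.

Call block $l$ \emph{tame} if, for every $l'\in[l,Q]$, at least half of the blocks $l,\dots,l'$ are good. In particular, a tame block is good. Working from the left, the blocks that are not tame can be covered by disjoint runs with a majority of bad blocks. So on the event of Lemma \ref{lem:blocks}, at least $Q/2$ blocks are tame.

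Suppose that $\J_xF_n\in\mathcal B$ and that block $l$, starting at time $t$, is tame. Write
\[
F:=F_{t,n}=G\circ H\circ R,
\]
where $R$ consists of the first $n_1$ games of the block, $H$ of the rest of the block, and $G$ of all later games. Put $y=R(x_t)$, $a=R'(x_t)$ and $d=H'(y)\le\omega$. Normalize the maps at the points of the trajectory: $\bar F(h)=(F(x_t+h)-F(x_t))/F'(x_t)$, and similarly $\bar H_y$ at $y$ and $\bar G$ at $H(y)$. Then
\begin{equation}\label{eq:decode}
R(x_t+h)=y+\bar H_y^{-1}\big(\Psi(a\bar F(h))\big),\qquad \Psi(z):=d^{-1}\bar G^{-1}(dz).
\end{equation}
We make three observations about this identity.
\begin{itemize}
\item Each good block contracts by at least $\omega$. By tameness, the sums $\Sigma$ of Lemma \ref{lem:der} for $F$ and $G$ are $O(T)$ along the trajectory. Hence $\J_0\bar F$ is bounded by $T^C$, and the Taylor coefficients of $\Psi(z)=z+\sum_{i\ge2}\psi_iz^i$ satisfy $|\psi_i|\le C(\omega T)^{i-1}$ for $i\le j$. Those with $i>j/2$ are at most $T^Cr$.

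\item The jet $\J_0\bar F$ is within $r$ of a jet determined by $F_t$ and the center of $\mathcal B$. Indeed, $F=F_n\circ F_t^{-1}$, and the $i$-th derivative of $F_t^{-1}$ is at most $C\tau^ie^{2Li\tau}$. After division by $F'(x_t)\ge e^{-2L\tau}$, the error is at most $\tau^Ce^{(2j+2-6j)L\tau}\le r$.

\item By Lemma \ref{lem:der}, $\J_0\bar H_y^{-1}$ is bounded by $T^C$ and is $T^C$-Lipschitz in $y$.
\end{itemize}
By \eqref{eq:decode}, $\J_{x_t}R$ is therefore, up to an error $T^Cr$, a $T^C$-Lipschitz function of the $j/2+1$ bounded parameters $y,a,\psi_2,\dots,\psi_{j/2}$. This function is determined by $F_t$, $H$ and $\mathcal B$. So the following event $\mathcal E_l$ occurs: $x_t\in U$, and $\J_{x_t}R$ lies in a union of $T^Cr^{-j/2-1}$ balls of radius $r$ determined by $F_t$, $H$ and $\mathcal B$.

The event $\mathcal E_l$ depends only on the first $l$ blocks, and $R$ is independent of $F_t$ and $H$. By Lemma \ref{lem:unit}, its probability given the first $l-1$ blocks is at most
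\[
T^C\eps^{-jm_0}r^{j/2-1}\le T^C\eps^{-jm_0}\omega^{3j^2/16}\le\omega^{j^2/8}.
\]
Summing over the possible sets of tame blocks, and using $QT\ge\tau/2$,
\[
\PP(\J_xF_n\in\mathcal B)\le e^{-\tau/\sqrt\eps}+2^Q\omega^{j^2Q/16}\le e^{-c_1j^2\tau}.\qedhere
\]
\end{proof}

\section{Smoothing by the Elo process}\label{sec:smoothing}

We use decoupling in the following form. Let $l\ge1$, $p\ge l(l+1)$, $C_0\ge1$ and $\eta>0$. Split $[0,1]$ into $D$ equal intervals $I$, where $D$ is a power of $2$. If $g_I$ are Schwartz functions on $\RR^l$ whose spectra lie within $C_0D^{-l}$ of the arcs $\{(s,\dots,s^l):s\in I\}$, then
\begin{equation}\label{eq:dec}
\Big\|\frac1D\sum_Ig_I\Big\|_p^p\le CD^{\eta-l(l+1)/2}\,\frac1D\sum_I\|g_I\|_p^p,
\end{equation}
with $C=C(l,p,C_0,\eta)$. For $p=l(l+1)$, this is the theorem of \cite{BDG}, in the form of \cite[Theorem 1.2 and Lemma 3.6]{GLYZ}, followed by H\"older's inequality. Larger $p$ follows by interpolation with the trivial bound at $p=\infty$. By Fubini's theorem, \eqref{eq:dec} also holds in any higher dimension, provided one linear surjection onto $\RR^l$ maps the spectra into these neighborhoods.

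We say that a bounded function has \emph{frequency $\lambda$} if its spectrum lies in $\{\lambda/2\le|\xi|\le2\lambda\}$. Write $\mathbf m(t)=(1,t,\dots,t^d)$. In the next lemma, what matters is that the exponent in $\lambda^2$ does not grow with the degree $d$.

\begin{lemma}[few polynomials resonate]\label{lem:list}
For every $d\ge2$ there is $\sigma>0$ such that the following holds for all large $\lambda$. Let $u$ have frequency $\lambda$, let $v$ be measurable, and suppose $|u|,|v|\le1$. Put
\[
E(z)=\int_0^1u(z\cdot\mathbf m(t))\,v(t)\,dt,\qquad z\in\RR^{d+1}.
\]
Then $\{z:|z|\le\lambda^\sigma,\ |E(z)|\ge\lambda^{-\sigma}\}$ is covered by $\lambda^2$ balls of radius $1/\lambda$.
\end{lemma}

\begin{proof}
Let $p=d(d+1)$, let $m\ge4dp$ be a multiple of $d!$, and let $D$ be the power of $2$ with $D^m\le\lambda<(2D)^m$. A smooth partition of unity in frequency splits $u$ into $O(D^d)$ uniformly bounded pieces, each with spectrum in an interval of length $\lambda D^{-d}$. Let $\tilde u$ be one of them, and $\lambda_0$ the center of its interval.

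Given a unit ball of $\RR^{d+1}$, take a translate $\chi$ of a fixed Schwartz function, with spectrum in the unit ball about $0$ and $|\chi|\ge1$ on the given ball. For an interval $I\subset[0,1]$, put
\[
E_I(z)=\frac{\chi(z)}{|I|}\int_I\tilde u(z\cdot\mathbf m(t))\,v(t)\,dt.
\]
Then $\|E_I\|_p\le C$, and the spectrum of $E_I$ lies within distance $1$ of the set of points $\xi\mathbf m(t)$ with $t\in I$ and $|\xi-\lambda_0|\le\lambda D^{-d}$.

Let $1\le i\le m$, $I=[t_0,t_0+D^{1-i}]$ and $l=l_i:=\min(d,\lfloor m/i\rfloor)$. There is a linear surjection sending $\lambda_0\mathbf m(t)$ to $(s,\dots,s^l)$ for all $t$, where $s=(t-t_0)/|I|$. Its norm is at most $C\lambda^{-1}D^{(i-1)l}\le CD^{-l}$. So \eqref{eq:dec} applies to the functions $E_{I'}$, where $I'$ runs over the $D$ equal subintervals of $I$, and gives
\[
\|E_I\|_p^p\le CD^{1/4-l_i(l_i+1)/2}\max_{I'}\|E_{I'}\|_p^p.
\]
We iterate over $i=1,\dots,m$, noting that
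\[
\sum_{i=1}^m\frac{l_i(l_i+1)}2=\sum_{l=1}^dl\cdot\#\{i:l_i\ge l\}=\sum_{l=1}^dl\cdot\frac ml=dm.
\]
Thus $\|E_{[0,1]}\|_p^p\le C\lambda^{1/4-d}$. Summing the pieces of $u$ costs a factor $CD^{dp}\le C\lambda^{1/4}$. Summing over unit balls, we obtain
\[
\int_{|z|\le2\lambda^\sigma}|E|^p\le C\lambda^{1/2-d+\sigma(d+1)}.
\]
By Bernstein's inequality, $|\nabla E|\le C\lambda$. So around each point of the set in the statement there is a ball of radius $c\lambda^{-1-\sigma}$ on which $|E|\ge\lambda^{-\sigma}/2$. A $\lambda^{-1}$-separated subset of that set therefore has at most $C\lambda^{3/2+\sigma(p+2d+2)}$ points. Take $\sigma=1/(4(p+2d+2))$.
\end{proof}

\begin{proposition}[smoothing on average]\label{prop:key}
For every $B\ge1$ there are $M\ge100(L+1)$ and $A$ such that, for $\eps$ small and $\tau\ge A\log(1/\eps)$, every $u\in L^2(\RR)$ with spectrum in $\{e^{M\tau/3}\le|\xi|\le e^{3M\tau/2}\}$ satisfies
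\[
\int_{|x|\le c_0\tau}|P^nu|\,dx\le e^{-B\tau}\|u\|_2.
\]
\end{proposition}

\begin{proof}
Put $B'=2B+10L$. Choose an even $d\ge8+4000B'/c_1$, and let $\sigma$ be given by Lemma \ref{lem:list}. Choose a multiple $j$ of $d$ with $j\sigma\ge1$ and $c_1j^2\ge2B'$. Let $M=80B'j$ and $A=A_j$. We claim that, if $|u|\le1$ and $u$ has frequency $\lambda\in[e^{M\tau/4},e^{2M\tau}]$, then
\begin{equation}\label{eq:key}
\int_{|x|\le c_0\tau}|P^nu|\,dx\le C\tau e^{-B'\tau}.
\end{equation}
This implies the proposition. Indeed, $P^n$ has norm at most $e^{2L\tau}$ on $L^1$. Applying the Riesz--Thorin theorem to $P^n$ composed with each of $O(\tau)$ Littlewood--Paley projections gives the bound $C\tau^{3/2}e^{(L-B'/2)\tau}\|u\|_2$.

To prove \eqref{eq:key}, split $[-c_0\tau,c_0\tau]$ into intervals $J$ with lengths in $[\frac12e^{-B'\tau},e^{-B'\tau}]$. It suffices to show, for each $J$ and each deterministic $v$ with $|v|\le1$, that
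\begin{equation}\label{eq:J}
\EE\Big|\int_Ju(F_n(x))\,v(x)\,dx\Big|\le Ce^{-B'\tau}|J|.
\end{equation}
Split $J$ into intervals $I=[x_I,x_I+h]$ with $h\in[\frac12\lambda^{-1/d},\lambda^{-1/d}]$, and let
\[
z_I=\big(F_n^{(i)}(x_I)h^i/i!\big)_{0\le i\le d}.
\]
By Lemma \ref{lem:der}, $|z_I|\le\tau^C\le\lambda^\sigma$. Call $I$ \emph{resonant} if $z_I$ lies in the set of Lemma \ref{lem:list} for the weight $t\mapsto v(x_I+ht)$. In that case $z_I$ belongs to one of $\lambda^2$ deterministic balls. Otherwise, Taylor's formula and $|u'|\le C\lambda$ show that the average of $(u\circ F_n)v$ over $I$ has modulus at most
\[
\lambda^{-\sigma}+\tau^C\lambda h^{d+1}\le2e^{-B'\tau}.
\]

Let $q=4j/d$ and $\theta=e^{-2B'\tau}\ge h$. Let $\mathcal E$ be the event that there are $q$ resonant intervals in $J$ whose left endpoints are $\theta$-separated. Outside $\mathcal E$, the resonant intervals have total length at most $3q\theta\le Ce^{-B'\tau}|J|$. So \eqref{eq:J} will follow from $\PP(\mathcal E)\le e^{-B'\tau}$.

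There are at most $\lambda^{3q}$ ways to choose the $q$ intervals and one ball for each. Fix a choice, and let $\Delta$ be the difference of two realizations of $F_n$ compatible with it. At each of the $q$ endpoints,
\[
|\Delta^{(i)}(x_I)|\le C\lambda^{-1}h^{-i}\le C\lambda^{-1/2}\qquad(0\le i<d/2).
\]
These are $2j$ values. Let $\Pi$ be the Hermite interpolation polynomial, of degree less than $2j$, that matches them. By Newton's formula with divided differences, all derivatives of $\Pi$ on $J$ are at most $C\lambda^{-1/2}\theta^{-2j}\le Ce^{-6B'j\tau}$. The function $\Delta-\Pi$ has $2j$ zeros in $J$, counted with multiplicity, and its derivative of order $2j$ is at most $\tau^C$. By Rolle's theorem, its derivatives of order at most $j$ are bounded on $J$ by $\tau^C|J|^j\le\tau^Ce^{-B'j\tau}$.

Since $B'\ge10L$, the jets of all compatible realizations at the left endpoint of $J$ lie in one ball of radius $e^{-6Lj\tau}$. Proposition \ref{prop:jets} now gives
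\[
\PP(\mathcal E)\le\lambda^{3q}e^{-c_1j^2\tau}\le\exp\big((1920B'/d-c_1)j^2\tau\big)\le e^{-c_1j^2\tau/2}\le e^{-B'\tau}.\qedhere
\]
\end{proof}

\section{Properties of the Elo stationary distribution}\label{sec:stationary}

Proposition \ref{prop:key} averages over the starting point with respect to Lebesgue measure, whereas $\nu$ could be very concentrated. To overcome this, we split a function according to the \emph{first} scale at which it concentrates. At that scale the concentration is still mild, so the proposition applies.

We first fix the parameters. Given $\Gamma>0$, put
\[
\beta=2(\Gamma+L+2)/c_0,\qquad B=4(\Gamma+2+4\beta+3L).
\]
Take $M$ and $A\ge A_0$ from Proposition \ref{prop:key}, and let
\[
\kappa=B/M,\qquad t_i=\Big\lceil\frac{i\log2}{M\eps}\Big\rceil,\qquad\tau_i=\eps t_i.
\]
Then $\frac12e^{M\tau_i}\le2^i\le e^{M\tau_i}$, and $2^{\kappa i}$ is comparable to $e^{B\tau_i}$. Let $i_0$ be the least integer with $\tau_{i_0}\ge A\log(1/\eps)$, so that $2^{i_0}\le\eps^{-C}$.

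We use the weight $w(x)=e^{-\beta|x|}$ and the norm $\|\phi\|_w=\|\phi w\|_2$. By the Cauchy--Schwarz inequality, $|P^n\phi|^2\le P^n(w^{-2})\,P^n(|\phi w|^2)$. Lemma \ref{lem:drift} gives $w^2P^n(w^{-2})\le Ce^{-\beta c_0\tau}$ on $\{|x|\ge c_0\tau/2\}$. Integrating, we obtain
\begin{equation}\label{eq:far}
\|\ind_{|x|\ge c_0\tau/2}\,P^n\phi\|_w\le Ce^{(L-\beta c_0/2)\tau}\|\phi\|_w=Ce^{-(\Gamma+2)\tau}\|\phi\|_w.
\end{equation}

Let $\|g\|_2=1$ and $i_1\ge i_0$. For $i=i_0,\dots,i_1$ in turn, let $E_i$ be the union of the dyadic intervals of length $2^{-i}$ that are not contained in an earlier $E_{i'}$ and on which the average of $|g|^2$ exceeds $2^{\kappa i}$. Let $E_*$ be the rest of $\RR$.

\begin{lemma}\label{lem:stop}
For $\eps$ small, $i_0\le i\le i_1$ and any bounded $\phi$,
\[
\int_{E_i}|g|\,|P^{t_i}\phi|\,w\le Ce^{-(\Gamma+2)\tau_i}\|\phi\|_w,
\]
where $C$ does not depend on $g$, $i$ or $i_1$.
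\end{lemma}

\begin{proof}
Write $n=t_i$ and $\delta=2^{-i}$. By \eqref{eq:far}, we may replace $E_i$ by the union $E$ of its intervals that meet $[-c_0\tau/2,c_0\tau/2]$. Note that $|E|\le2^{-\kappa i}$. Since $F_n(E)\subset[-3\tau,3\tau]$, we may also replace $\phi$ by $\psi=|\phi|\ind_{[-3\tau,3\tau]}$, for which $\|\psi\|_2\le e^{3\beta\tau}\|\phi\|_w$. By the choice of $B$, it is enough to prove
\begin{equation}\label{eq:goal}
\int_E|g|\,P^n\psi\le Ce^{(3L-B/4)\tau}\|\psi\|_2.
\end{equation}

For $l=1,2$, let $\psi_l(y)=(\delta^{-1}\int_{y-l\delta}^{y+l\delta}\psi^2)^{1/2}$, so that $\|\psi_l\|_2\le2\|\psi\|_2$. On each dyadic interval $J$ of length $\delta$, let $\bar g$ equal the root mean square of $g$ over $J$. For every $x\in J$, the root mean square of $\psi\circ F_n$ over $J$ is at most $e^{L\tau}\psi_1(F_n(x))$. The Cauchy--Schwarz inequality on each $J$ thus gives
\begin{equation}\label{eq:CS}
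\int_E|g|\,P^n\psi\le e^{L\tau}\int_E\bar g\,P^n\psi_1.
\end{equation}
We distinguish two cases.
\begin{itemize}
\item Case 1: $i\le2i_0$. Then $\tau\le3A\log(1/\eps)$, and Lemma \ref{lem:base} gives, on $E$,
\[
(P^n\psi_1)^2\le P^n(\psi_1^2)\le e^{3L\tau}\|\psi\|_2^2.
\]
As $\int_E\bar g\le|E|^{1/2}\le Ce^{-B\tau/2}$, we obtain \eqref{eq:goal}.

\item Case 2: $i>2i_0$. Let $i'=\lfloor i/2\rfloor\ge i_0$. The intervals of $E$ were not selected at levels $i-1$ or $i'$. Hence $\bar g^2\le2^{\kappa i+1}$ on $E$, and $|E\cap J'|\le2^{-\kappa i/2}|J'|$ for every dyadic interval $J'$ of length $2^{-i'}$.

Convolving $\psi_2$ with a suitable constant multiple of the Fej\'er kernel at scale $\delta$, we get $u\ge\psi_1$ with spectrum in $[-2^i,2^i]$ and $\|u\|_2\le C\|\psi\|_2$. Write $u=u_0+u_1$, where $u_0$ is the part with frequencies $|\xi|\le2^{i'}$. Proposition \ref{prop:key} gives $\int_E|P^nu_1|\le e^{-B\tau}\|u\|_2$. For $u_0$ and each realization of $F_n$,
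\[
\sum_{J'}|J'|\sup_{J'}|u_0\circ F_n|^2\le C\big(\|u_0\circ F_n\|_2^2+4^{-i'}\|(u_0\circ F_n)'\|_2^2\big)\le Ce^{2L\tau}\|u\|_2^2.
\]
By the Cauchy--Schwarz inequality,
\[
\int_E|P^nu_0|\le Ce^{L\tau}\|u\|_2\Big(\sum_{J'}\frac{|E\cap J'|^2}{|J'|}\Big)^{1/2}\le Ce^{L\tau}2^{-3\kappa i/4}\|u\|_2.
\]
So \eqref{eq:CS} is at most $Ce^{2L\tau}(2^{\kappa i/2}e^{-B\tau}+2^{-\kappa i/4})\|\psi\|_2$, which gives \eqref{eq:goal}.\qedhere
\end{itemize}
\end{proof}

We will use the principle of non-stationary phase, which follows from repeated integration by parts, in this form. Let $\chi$ be smooth and supported in an interval of bounded length, and let $\Theta$ be real. Suppose that $\Lambda_1\le|\Theta'|\le\Lambda_2$ on the support of $\chi$, and that each $\chi^{(i)}$ and each $\Theta^{(i)}/\Theta'$ ($i\ge 1$) is bounded there by a power of $\log\Lambda_1$, as is $\chi$. Then the Fourier transform of $\chi e^{i\Theta}$ at $\eta$ is $O((\Lambda_1+|\eta|)^{-\infty})$ whenever $|\eta|\notin[\Lambda_1/2,2\Lambda_2]$.

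\begin{proof}[Proof of Theorem \ref{thm:fourier}]
Take $\Gamma=64L(s+1)$ and $\lambda=|\xi|\ge2^{i_0}$. Put
\[
i_1=\lceil\log_2\lambda\rceil,\qquad n=t_{i_1},\qquad t_*=\Big\lfloor\frac{\log\lambda}{16L\eps}\Big\rfloor,\qquad\phi_t(x)=\EE[e^{i\xi F_t(x)}].
\]
Since $M\ge100L$, we have $\eps(t_*-n)\ge\log\lambda/(32L)$.

Let $\mathcal K$ be a difference of two dilates of a fixed Schwartz function, whose Fourier transform equals $1$ on $\{\lambda^{3/4}\le|\eta|\le2\lambda\}$ and vanishes outside $\{\lambda^{3/4}/2\le|\eta|\le4\lambda\}$. Then $\|\mathcal K\|_1\le C$ and $\|\mathcal K'\|_1\le C\lambda$, and both functions have $L^1$ norm $O(\lambda^{-\infty})$ outside $[-1,1]$. For $t\le t_*$ we have $\lambda^{7/8}\le|\xi F_t'|\le\lambda$. So Lemma \ref{lem:der} and non-stationary phase, with a cutoff around each point, give
\begin{equation}\label{eq:band}
\phi_t=\mathcal K*\phi_t+O(\lambda^{-\infty}),\qquad\phi_t'=\mathcal K'*\phi_t+O(\lambda^{-\infty}),
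\end{equation}
uniformly on $\RR$.

Let $a_t=\|\phi_t\|_w\le1$. For $n\le t\le t_*$ with $a_t>0$, form the sets $E_i$ and $E_*$ for $g=\phi_tw/a_t$, and write $a_t=\int|g||\phi_t|w$. Since $\phi_t=P^{t_i}\phi_{t-t_i}$, Lemma \ref{lem:stop} bounds the contribution of $E_i$. The part of $E_*$ with $|x|\ge c_0\tau/2$ is controlled by \eqref{eq:far}.

It remains to consider the dyadic intervals $J\subset E_*$ of length $2^{-i_1}$ that meet $[-c_0\tau/2,c_0\tau/2]$. On each of them,
\[
\int_J|g||\phi_t|\le2^{\kappa i_1/2}|J|\sup_J|\phi_t|\le2^{\kappa i_1/2}\int_J\big(|\phi_t|+\lambda^{-1}|\phi_t'|\big).
\]
By \eqref{eq:band}, the sum over $J$ is at most $Ce^{B\tau/2}\int_{|x|\le c_0\tau}|P^n\phi_{t-n}|+O(\lambda^{-\infty})$. On $[-3\tau,3\tau]$, the function $\phi_{t-n}$ differs by $O(\lambda^{-\infty})$ from
\[
u=\mathcal K*(\ind_{[-4\tau,4\tau]}\phi_{t-n}),\qquad\|u\|_2\le Ce^{4\beta\tau}a_{t-n}.
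\]
Proposition \ref{prop:key} applies to $u$, and bounds the sum by $Ce^{(4\beta-B/2)\tau}a_{t-n}+O(\lambda^{-\infty})$.

Altogether, for some $r=O(\lambda^{-\infty})$,
\[
a_t\le C\sum_{i=i_0}^{i_1}e^{-(\Gamma+2)\tau_i}a_{t-t_i}+r\qquad(n\le t\le t_*).
\]
Since $i_0\to\infty$ as $\eps\to0$, we have $C\sum_{i\ge i_0}e^{-2\tau_i}\le1/2$ for $\eps$ small. Induction on $t$ then gives $a_t\le e^{-\Gamma\eps(t-n)}+2r$, the case $t<n$ being trivial. In particular, $a_{t_*}\le C\lambda^{-\Gamma/(32L)}=C\lambda^{-2s-2}$. It follows that
\[
\sup|\phi_{t_*}w|^2\le2a_{t_*}\|(\phi_{t_*}w)'\|_2\le C\lambda^{-2s-1}.
\]
By stationarity, $\hat\nu(\xi)=\int\phi_{t_*}d\nu$. By Lemma \ref{lem:drift}, $\int w^{-1}d\nu\le C$. Hence $|\hat\nu(\xi)|\le C\lambda^{-s-1/2}\le\lambda^{-s}$.
\end{proof}

The frequencies that are only polynomial in $1/\eps$ are simpler: the contraction brings them down to a range where each game damps them.

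\begin{lemma}\label{lem:mid}
Fix $a\in(0,1/2)$ and $C_1\ge1$. Then $\hat\nu(\xi)=O(\eps^\infty)$, uniformly for $\eps^{-1/2-a}\le|\xi|\le\eps^{-C_1}$.
\end{lemma}

\begin{proof}
Let $\Lambda=\eps^{-1/2-a}$, and choose $n\ge0$ with $|\xi|e^{-\gamma\tau}\in[\Lambda,2\Lambda]$. Then $\tau\le C\log(1/\eps)$. By Lemma \ref{lem:drift}, a stationary trajectory stays within $\eps^{1/4}$ of $\varrho$ for $n$ games, except with probability $O(\eps^\infty)$. In that case $\log F_n'(x_0)=-\gamma\tau+o(1)$. Let $\chi$ be a smooth compactly supported function equal to $1$ on $[-1,1]$, and set
\[
\phi(x)=\chi(x-\varrho)\,\chi(\log F_n'(x)+\gamma\tau)\,e^{i\xi F_n(x)}.
\]
Using stationarity twice, $\hat\nu(\xi)=\EE\int P^{n_1}\phi\,d\nu+O(\eps^\infty)$.

Fix the realization of $F_n$. By Lemma \ref{lem:der} and non-stationary phase, for $t\le n_1$ the Fourier transform of $P^t\phi$ has $L^2$ norm $O(\eps^\infty)$ outside a band $c\Lambda\le|\eta|\le C\Lambda$. Within this band, $|\EE[e^{i\eps\eta S}]|\le1-c\eps^{1-2a}$. The operator $P$ is this Fourier multiplier followed by composition with $x\mapsto x-\eps b(x)$. Hence
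\[
\|P^{t+1}\phi\|_2\le(1+C\eps)(1-c\eps^{1-2a})\|P^t\phi\|_2+O(\eps^\infty),
\]
and so $\|P^{n_1}\phi\|_2=O(\eps^\infty)$. As $\|(P^{n_1}\phi)'\|_2\le C\Lambda$, also $\sup|P^{n_1}\phi|=O(\eps^\infty)$, uniformly in the realization.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Y=(X^1-X^2-\varrho)/\sqrt\eps$ and $\varphi(\eta)=\EE[e^{i\eta Y}]$. One game maps $Y$ to
\[
(1-\eps\gamma)Y+\sqrt\eps\,(S-\EE[S])+O(\eps^{3/2}Y^2),
\]
and $\EE[Y^2]\le C$ by Lemma \ref{lem:drift}. By stationarity,
\[
\varphi(\eta)=e^{-\eps\var(S)\eta^2/2}\varphi((1-\eps\gamma)\eta)+O\big(\eps^{3/2}(|\eta|+|\eta|^3)\big).
\]
Iterating and summing the geometric series, we get
\[
\varphi(\eta)=\exp\Big(-\frac{\var(S)\,\eta^2}{2\gamma(2-\eps\gamma)}\Big)+O\big(\sqrt\eps\,(|\eta|+|\eta|^3)\big).
\]
We use this for $|\eta|\le\eps^{-a}$, where $a=1/(4k+16)$. There, the error term integrates against $(1+|\eta|)^k$ to $O(\eps^{1/4})$. For larger $\eta$, note that $|\varphi(\eta)|=|\hat\nu(\eta/\sqrt\eps)|$. Theorem \ref{thm:fourier} bounds this by $|\eta|^{-k-2}$ when $|\eta|\ge\eps^{-C}$, and Lemma \ref{lem:mid} bounds it by $O(\eps^\infty)$ in between. Consequently,
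\[
\int_\RR(1+|\eta|)^k\,\big|\varphi(\eta)-e^{-\var(S)\eta^2/(4\gamma)}\big|\,d\eta
\]
is finite for all small $\eps$, and tends to $0$. The theorem follows by Fourier inversion, since $(X^1-\rho^1)/\sqrt K=Y/\sqrt2$.
\end{proof}

Finally, roughness comes from a long alternation of wins and losses.

\begin{proof}[Proof of Proposition \ref{prop:rough}]
After multiplying the rating difference by $L$, the maps become $f_\pm(x)=x+h(\pm1-\tanh x)$ with $h=2KL\in[0.6,1]$, each with probability $1/2$. We still call the stationary law $\nu$. The function $a\mapsto a(1+e^{-2a})$ is increasing, and takes the value $h$ at some $a\in(0.415,0.85)$. For this $a$ we have $f_-(a)=-a$, $f_+(-a)=a$, and
\[
f_-'(a)=f_+'(-a)=1-\frac{4a}{1+e^{2a}}\in(0,1/2).
\]
The upper bound holds because the concave function $8a-1-e^{2a}$ is positive at $0.415$ and at $0.85$. So $f_+\circ f_-$ fixes $a$, and is $\mu$-Lipschitz on some interval $[a-r,a+r]$, with $\mu<1/4$. By stationarity,
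\[
\nu([a-\mu^nr,a+\mu^nr])\ge4^{-n}\nu([a-r,a+r]).
\]
The last factor is positive, as $\nu$ has full support \cite[Theorem 26]{CT}. Thus the ratio of mass to length tends to infinity along these intervals. Given any open interval, some finite word maps $a$ into it \cite[Lemma 23]{CT}. That word has positive probability and defines a $1$-Lipschitz map, so the ratio is also unbounded inside the given interval.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

For two players and under \ref{A1}--\ref{A2}, the stationary distribution has any prescribed number of derivatives once $K$ is small, and is asymptotically Gaussian in the corresponding norm. For equal players with logistic $b$ and binary scores, it is nowhere locally bounded on an explicit range of larger $K$. This accounts for both behaviors observed in \cite{CT}. Our results leave the following questions open.
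\begin{itemize}
\item \emph{More players.} We have not proved smoothness for three or more players. Lemma \ref{lem:list} has no direct analogue for vector-valued polynomials, since a function can oscillate rapidly while being constant on hypersurfaces.
\item \emph{The exact order of smoothness.} The proof gives no useful value of $K_k$, and does not decide whether the density can be $C^\infty$ for binary scores. Comparing entropy with contraction suggests that it has a number of derivatives of order $1/K$.
\item \emph{The transition.} For equal players with logistic $b$ and binary scores, it would be interesting to know whether the density first becomes unbounded because of the alternating orbit used in Proposition \ref{prop:rough}.
\end{itemize}

\end{document}
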